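\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\LONG}{{\bf LONG}}
\title{Near-optimal resolution bounds for CNFs with almost bounded one-sided treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study unsatisfiable CNFs whose one-sided treewidth drops to at most $k$
once at most $p$ clauses are deleted, where $k,p\geq 1$. Cal\`{\i} and Razgon gave regular
resolution refutations of such CNFs of size
$n\cdot 2^{O(k^2+kp+p\log p)}+n^2\cdot 2^{O(k^2+kp)}$, where $n$ counts variables and clauses.

We show that unrestricted resolution needs only size
$n^{1+\varepsilon}\cdot 2^{O(p+k\log (p+1))}$ for every fixed $\varepsilon>0$,
and that regular resolution needs only size $n^2\cdot 2^{O(kp)}$.
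Both exponents are optimal up to a factor logarithmic in $p$, whatever fixed polynomial in $n$
is allowed. For regular resolution this follows from a new lower bound
$2^{\Omega(kp/\log p)}$, valid for sufficiently large $p$.
Thus the product of the two parameters in the exponent is essentially the price of regularity.
\end{abstract}

\section{Introduction}
Satisfiability of a CNF can be decided in time single exponential in the treewidth of its
incidence graph \cite{SS}. It is far less clear how well resolution can imitate this algorithm.
The difficulty comes from wide clauses that spread over several branches of a tree decomposition.
Cal\`{\i} and Razgon \cite{CR} isolated this difficulty. They call a rooted decomposition
\emph{one-sided} if the bags of every clause lie along a directed path, and they exempt $p$
\emph{long} clauses from the decomposition altogether. If the other clauses have one-sided
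treewidth at most $k$, we speak of a \emph{$(k,p)$-CNF}. The main theorem of \cite{CR} gives every
unsatisfiable $(k,p)$-CNF a regular resolution refutation of size
\[
n\cdot 2^{O(k^2+kp+p\log p)}+n^2\cdot 2^{O(k^2+kp)},
\]
where $n$ is the total number of variables and clauses. The exponent is quadratic in the
parameters, although the incidence treewidth is at most $k+p$.

In this paper we determine the right exponent up to a logarithmic factor, both with and without
regularity. For $k,p\geq 1$ and fixed $\varepsilon>0$, the bounds are as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & upper bound & lower bound\\ \hline
unrestricted & $n^{1+\varepsilon}\,2^{O(p+k\log(p+1))}$ (Thm.~\ref{main})
 & $2^{\Omega(k+p)}$ (from \cite{U})\\
regular & $n^2\,2^{O(kp)}$ (Thm.~\ref{regular}) & $2^{\Omega(kp/\log p)}$ (Thm.~\ref{lower})
\end{tabular}
\end{center}
The last column applies to the function $f$ in any upper bound $f(k,p)\cdot n^d$ with $d$ constant.
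It assumes that $k+p$ (first row) or $p$ (second row) is sufficiently large in terms of $d$.

Our main result is Theorem \ref{main}. Its exponent can also be written as
$O(p+k\log(\min(k,p)+1))$, so it is optimal up to a constant factor when $p$ is bounded and when
$p\geq k\log k$. The refutations it provides need not be regular, and this is unavoidable.
For $k=p$, the CNFs of Theorem \ref{lower} have refutations of size $2^{O(k\log k)}$, while their
regular refutations have size $2^{\Omega(k^2/\log k)}$. If regularity is required,
Theorem \ref{regular} removes the terms $k^2$ and $p\log p$ from the bound of \cite{CR}, and
Theorem \ref{lower} shows that little more can be removed.

Let us describe the ideas. Both upper bounds descend the tree decomposition. In the regular case,
unexplored subtrees wait on a stack, each at a cost of about $k$ bits. We match the waiting subtrees
to distinct long clauses. When the matching cannot be extended, the new subtree turns out to be
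useless for satisfying the long clauses that matter, and it is eliminated at once. This step is a
crown reduction \cite{CFJ}, close to the matching argument for minimally unsatisfiable CNFs in
\cite{AL}. It replaces the transitional resolution of \cite{CR}.

In the unrestricted case, we distribute the long clauses between the two children of a node so that
\emph{both} sides become unsatisfiable and only one clause is shared. A copy of the refutation of
either side then makes progress, and one of the sides has only half of the long clauses.
Controlling nested copies by halving is a device already used in \cite{CR} for one-sided
clauses, where the decomposition dictates the side of each clause. Here the sides have to be found.

For the lower bound, we design a CNF in which long clauses limit the total growth of a forest
without determining where it grows. An adversary can therefore make it branch wherever the
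refutation looks. The final count is a bottleneck argument in the style of \cite{H,P}.

We now turn to other related work. Imanishi \cite{I} proved an FPT upper bound for regular
resolution parameterized by incidence pathwidth. Recently, Cai and Li \cite{CL} obtained single
exponential bounds for two weighted versions of incidence treewidth, one of which never exceeds
one-sided treewidth. This covers the case without long clauses. A long clause placed in every bag
may receive weight about $\log n$ in their measures, so a direct application to $(k,p)$-CNFs gives
$2^{O(k)}n^{O(p)}$. As in \cite{CR,CL}, we record that a clause must be satisfied inside a subtree by
keeping its literals outside the subtree. Exponential separations between regular and unrestricted
resolution are known for CNFs with no structural restriction \cite{AJPU}; the point of
Theorem \ref{lower} is its dependence on $k$ and $p$. We do not address the parameterization by
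incidence treewidth alone.

The paper is organized as follows. Section 2 contains the preliminaries. Section 3 proves the
upper bound for regular resolution, and Section 4 proves the main result. Section 5 presents the
lower bound, and Section 6 concludes. The adversary argument behind the lower bound is given in
full in the appendix.

\section{Preliminaries}

\subsection{Literals, CNFs, and refutations}
Clauses and assignments are sets of literals, and $\neg\beta$ consists of the negations of the
literals of $\beta$. A CNF is a family of clauses in which repetitions are allowed. For a set $Y$ of
variables, $C[Y]$ is the set of literals of $C$ over $Y$. The restriction of $\varphi$ by an
assignment $\rho$ is $\varphi|_\rho$. We put $n=|Var(\varphi)|+|\varphi|$ and $[r]=\{1,\dots,r\}$.
Logarithms are binary.

A \emph{refutation} of $\varphi$ is a sequence of clauses, called lines, that ends with the empty
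clause. Each line is a clause of $\varphi$ or the resolvent
$(C\setminus\{x\})\cup(C'\setminus\{\neg x\})$ of earlier lines $C\ni x$ and $C'\ni\neg x$.
The refutation is \emph{regular} if no directed path of its underlying DAG resolves a variable twice.
Its \emph{size} is the number of lines, and $Res(\varphi)$ is the least size of a refutation of $\varphi$.

In the upper bounds we also use \emph{weakening}: a line may be any superset, even a tautological
one, of a clause of $\varphi$, of an earlier line, or of a resolvent. It is standard that weakening
can be eliminated without increasing the size or destroying regularity.

\subsection{One-sided tree decompositions}
The \emph{incidence graph} of a CNF joins every clause to its variables. A rooted tree
decomposition of this graph, with tree $T$ and bags $B(t)$, is \emph{one-sided} \cite{CR} if, for every
clause, the nodes whose bags contain it form a directed path. The \emph{one-sided treewidth} is the least
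width of such a decomposition. It is at most the primal treewidth plus one, since each clause can be
given a leaf of its own.

\begin{definition}[{\bf $(k,p)$-CNF}]
A CNF $\varphi$ is a \emph{$(k,p)$-CNF} if it has a set $\LONG$ of at most $p$ \emph{long} clauses
such that the remaining, \emph{short}, clauses form a CNF of one-sided treewidth at most $k$.
\end{definition}

Call a one-sided decomposition of the short clauses \emph{normal} if its bags contain all the
variables of $\varphi$, each bag has size at most $w=k+1$, and each non-leaf node has two children.
The following is essentially Proposition 2 of \cite{CR}.

\begin{proposition}\label{normal}
Every $(k,p)$-CNF has a normal decomposition with $O(n)$ nodes.
\end{proposition}

{\bf Proof.}
Attach to the root a singleton bag for each missing variable. Contract into its parent every node
whose bag is contained in the bag of the parent. At most $n+1$ nodes remain. Connect each node with
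more than two children to these children through a binary tree. A new node receives the variables of
the original bag, and those of its clauses that continue to a child below the new node.
Finally, add an empty leaf to each node with one child. All these steps preserve one-sidedness.
$\blacksquare$

\subsection{Types}
Fix a normal decomposition. Let $T_t$ be the subtree rooted at $t$. The \emph{top} of a variable or
a short clause is the highest node whose bag contains it. Let $X_t$ be the set of variables with top
$t$, and $Y_t$ the set of variables with top in $T_t$. Let $\partial t$ be the intersection of $B(t)$
with the bag of the parent of $t$; for the root it is empty.

\begin{definition}[{\bf Types and local CNFs}]
A \emph{type} at $t$ is a triple $\theta=(t,\alpha,Q)$, where $\alpha$ assigns the variables of
$\partial t$ and $Q$ is a set of clauses of $\partial t$ not satisfied by $\alpha$.
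The set $Cl(\theta)$ consists of $Q$ and of the short clauses with top in $T_t$ that $\alpha$ does not satisfy.
We write $Y_\theta=Y_t$. For $S\subseteq\LONG$, the \emph{local CNF} of $\theta$ and $S$ is
\[
\varphi_\theta(S)=\{C[Y_t] : C\in Cl(\theta)\cup S\},
\]
and $\varphi_\theta$ stands for $\varphi_\theta(\emptyset)$.
\end{definition}

The root has a single type $\theta$, and $\varphi_\theta(\LONG)=\varphi$ for this type.
Each $\varphi_\theta(S)$ inherits a normal decomposition on $T_t$, with $|S|$ long clauses.
Since $\partial t$ and $X_t$ are disjoint subsets of $B(t)$, there are at most $2^w$ pairs consisting of a
type at $t$ and an assignment to $X_t$.

\begin{lemma}\label{step}
Let $\theta=(t,\alpha,Q)$, let $t$ have children $t_1,t_2$, and let $\beta$ be an assignment to $X_t$
that falsifies no clause of $\varphi_\theta$. There are types $\theta_1,\theta_2$ at $t_1,t_2$, called the
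\emph{successors} of $\theta$ under $\beta$, with the following properties.
\begin{enumerate}
\item $Cl(\theta_1)$ and $Cl(\theta_2)$ partition the clauses of $Cl(\theta)$ not satisfied by $\beta$.
\item No clause of $Cl(\theta_i)$ has a variable in $Y_{t_{3-i}}$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Put $\theta_i=(t_i,\alpha_i,Q_i)$, where $\alpha_i$ is the restriction of $\alpha\cup\beta$ to
$\partial t_i$, and $Q_i$ consists of the clauses of $Cl(\theta)\cap\partial t_i$ not satisfied by $\beta$.
By one-sidedness, a short clause occurs in at most one of $T_{t_1},T_{t_2}$. If it does not occur in
$T_{t_i}$, it has no variable in $Y_{t_i}$. This gives the disjointness and the second property.

If $C\in Cl(\theta)$ occurs in neither subtree, then $\beta$ assigns all of $C[Y_t]$ and so satisfies it.
If $C$ occurs in $T_{t_i}$, then either $C\in\partial t_i$, a case covered by the choice of $Q_i$, or the
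top of $C$ is in $T_{t_i}$. A clause with top in $T_{t_i}$ has all its variables in $Y_{t_i}\cup\partial t_i$.
Hence it is satisfied by $\alpha\cup\beta$ exactly when it is satisfied by $\alpha_i$.
$\blacksquare$

\subsection{Light and heavy children}
Let $N=|V(T)|$ and $N_t=|V(T_t)|$. Of the two children of a non-leaf node $t$, the one with the smaller
subtree is \emph{light} and the other is \emph{heavy}; ties are broken arbitrarily.
Let $a_t$ be the number of nodes in the subtree of the light child. As $a_t<N_t/2$, the path from the root
to any node $t$ contains at most $\log(N/N_t)$ light nodes.

\begin{proposition}\label{sums}
Let $\varepsilon>0$, $b\geq 1$ and $\gamma=1/(1-2^{-\varepsilon})$. With $t$ ranging over the non-leaf nodes,
\[
\sum_t a_tN_t^{\varepsilon}\leq\gamma N^{1+\varepsilon}
\qquad\text{and}\qquad
\sum_{t:\,a_t\leq N/b}a_t^{1+\varepsilon}\leq\gamma b^{-\varepsilon}N^{1+\varepsilon}.
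\]
\end{proposition}

{\bf Proof.}
Spread the term of $t$ evenly over the $a_t$ nodes in the subtree of its light child.
The nodes $t$ that contribute to a given node form a descending chain, along which both $N_t$ and $a_t$
at least halve at every step. So each node receives at most $\gamma N^\varepsilon$ in the first sum and
at most $\gamma(N/b)^\varepsilon$ in the second.
$\blacksquare$

\section{Regular resolution with a short stack}

\begin{theorem}\label{regular}
Let $k,p\geq1$. Every unsatisfiable $(k,p)$-CNF has a regular refutation of size $n^2\cdot2^{O(kp)}$.
\end{theorem}

\subsection{Proof of Theorem \ref{regular}: informal overview}
We query the variables in a depth-first traversal of $T$ that visits light children first.
The types of the postponed heavy children are kept on a stack. Without further care the stack may hold
$\log N$ types, which costs a factor of $N^{w}$.

Say that a type $\theta$ \emph{serves} a long clause $C$ if $\varphi_\theta(\{C\})$ is satisfiable.
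A type that serves none of the remaining long clauses does not have to wait. We query the variables of
these clauses in its subtree. Either all the corresponding literals are false, and the subtree is
disconnected from the rest, or one of them is true, and the subtree alone is unsatisfiable.
A matching argument shows that this situation can always be arranged before the stack
exceeds $p$ types.

\subsection{Proof of Theorem \ref{regular}: formal description}
A \emph{residual} $F$ assigns a subclause $F(C)\subseteq C$ to each clause $C$ of a set
$dom(F)\subseteq\varphi$. These are the $\varphi$-based functions of \cite{CR}, and we also treat them as CNFs.
A \emph{strategy} starts from $\varphi$ and makes moves of two kinds. It may \emph{query} a variable and
restrict the residual by the answer. It may also \emph{discard} clauses, provided that the residual stays
unsatisfiable. Moves may depend on the entire history. A play stops as soon as an empty clause appears,
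and every play must stop. A query to a variable absent from the residual is answered by $0$ and changes nothing.

\begin{lemma}\label{count}
If at most $M$ distinct residuals occur in the plays of a strategy, then $\varphi$ has a regular
refutation of size at most $M$.
\end{lemma}

{\bf Proof.}
For each occurring residual without an empty clause, fix one move that is made from it in some play
and changes it. These moves shrink the residual, so they define a DAG. A queried variable is absent
from all later residuals, so no path queries it again. Label $F$ by
$\bigcup_{C\in dom(F)}(C\setminus F(C))$. The label of $\varphi$ is empty, and the label of each sink
contains a clause of $\varphi$. Every other label follows from the labels of the out-neighbours by
weakening or by resolution on the queried variable.
$\blacksquare$

\begin{definition}[{\bf Configuration}]
A \emph{configuration} consists of a \emph{current} type at a node $t$, a stack of \emph{waiting} types,
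a set $S\subseteq\LONG$, and an injective map $\mu$ from the waiting types to $\LONG$, such that the following hold.
\begin{enumerate}
\item The nodes of the waiting types are siblings of distinct light nodes on the path from the root
to $t$, with deeper nodes nearer the top of the stack.
\item Whenever $\mu(\zeta)\in S$, the type $\zeta$ serves $\mu(\zeta)$.
\end{enumerate}
Its residual consists of the CNFs $\varphi_\zeta$ for all its types $\zeta$, together with the clauses $C[Y]$
for $C\in S$, where $Y$ is the union of the pairwise disjoint sets $Y_\zeta$.
\end{definition}

The strategy starts with the type of the root, an empty stack, and $S=\LONG$.
It proceeds in \emph{phases}. Let $\theta$ be the current type and $t$ its node.
A phase begins by querying $X_t$ in a fixed order and removing the satisfied clauses from $S$.
Suppose that the play has not stopped.

If $t$ is a leaf, all of $\varphi_\theta$ is now satisfied. The stack is non-empty, because otherwise the
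residual would be an unsatisfiable CNF without variables. We pop a type and make it current.

Otherwise, Lemma \ref{step} replaces $\theta$ by a successor $\theta'$ at the light child and a successor
$\eta$ at the heavy child. The type $\theta'$ becomes current. Let $F$ be the residual at this moment.

\begin{lemma}\label{crown}
At least one of the following holds.
\begin{enumerate}
\item[(i)] After changing $\mu$, we can push $\eta$ on the stack and obtain a configuration.
\item[(ii)] There is $K\subseteq S$ such that $F$ stays unsatisfiable when $K$ is discarded, and $\eta$
serves no clause of $S\setminus K$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Draw an arc from $\eta$, and from each waiting type, to every clause of $S$ that it serves.
Draw an arc from $\mu(\zeta)$ to $\zeta$ whenever $\mu(\zeta)\in S$. If a path leads from $\eta$ to a
clause outside the image of $\mu$, reassign each type on the path to the next clause. This gives (i).

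Otherwise let $K$ be the set of clauses reachable from $\eta$. The types in $\mu^{-1}(K)\cup\{\eta\}$ serve no
clause of $S\setminus K$. Suppose that an assignment satisfies $F$ without $K$. It satisfies
$\varphi_\zeta$ for each $\zeta\in\mu^{-1}(K)$, so its part on $Y_\zeta$ satisfies no clause of $S\setminus K$.
For each such $\zeta$, replace that part by an assignment satisfying $\varphi_\zeta(\{\mu(\zeta)\})$.
The result satisfies $F$, a contradiction. Hence (ii) holds.
$\blacksquare$

In case (i) we push $\eta$ and the phase ends. In case (ii) we discard $K$ and replace $S$ by $S\setminus K$.
Then we \emph{scan} $\eta$: we query the variables of $Y_\eta$ that occur in clauses of $S$, in a fixed global
order, until a clause of $S$ is satisfied or no such variable is left. Let $\rho$ be the set of answers.

If $\varphi_\eta|_\rho$ is satisfiable, then $\rho$ satisfies no clause of $S$, since $\eta$ serves none.
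So the scan was complete, and $\varphi_\eta|_\rho$ shares no variable with the rest of the residual.
We discard it. What remains is the residual of a configuration, and the phase ends.

If $\varphi_\eta|_\rho$ is unsatisfiable, we discard everything else and make a \emph{final descent}.
Given an unsatisfiable $\varphi_\zeta|_\rho$ with $\zeta$ at a node $u$, we query the variables of $X_u$ not
assigned by $\rho$. If no empty clause appears, then $u$ is not a leaf. By Lemma \ref{step}, the residual is then
the variable-disjoint union of $\varphi_{\zeta_1}|_\rho$ and $\varphi_{\zeta_2}|_\rho$ for two successors
$\zeta_1,\zeta_2$. We keep an unsatisfiable one and continue.

\medskip
{\bf Proof of Theorem \ref{regular}.}
Every play stops, since each node is current at most once. We count the residuals; they do not depend on $\mu$.

Fix the current node $t$. There are at most $N/N_t$ sets of light nodes on the path to $t$, and at most $p$
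types are waiting. So a phase at $t$ starts from one of at most $(N/N_t)\,2^{w(p+1)+p}$ residuals.
A residual within the phase is determined by the starting one, the answers on $X_t$, the set $K$, and the progress
of the scan. All the answers of a scan, except possibly the last, falsify the literals of $S$ over the queried
variable. So the progress is determined by the last answer, and there are $O(|Y_t|+1)=O(wN_t)$ possibilities.
In total, the phases account for at most
\[
\sum_t (N/N_t)\cdot N_t\cdot 2^{O(wp)}=N^2\cdot 2^{O(wp)}
\]
residuals.

A residual of a final descent is determined by a type $\zeta$ at a node $u$, the answers on $X_u$, and the
restriction of $\rho$ to $Y_u$. This restriction is determined by $S$ and the last literal of $\rho$, if there is one.
Hence there are $Nn\cdot2^{O(w+p)}$ such residuals. The theorem follows from Proposition \ref{normal} and
Lemma \ref{count}.
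$\blacksquare$

\section{The main result}

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $c$ such that, for all $k,p\geq1$, every unsatisfiable
$(k,p)$-CNF has a resolution refutation of size at most
\[
n^{1+\varepsilon}\cdot 2^{c\,(p+k\log(p+1))}.
\]
\end{theorem}

We first show that, at each node, it suffices to pay for the \emph{cheaper} of two local CNFs whose numbers
of long clauses add up to at most $|\LONG|+1$. We then solve the resulting recurrence. The difficulty in the
second step is that the side with fewer long clauses may have the much larger subtree. We use both available
estimates, one from the number of long clauses and one from the size of the subtree, and take their weighted
geometric mean.

\begin{definition}[{\bf Cost of a node}]
Let $|\LONG|\leq s$ and let $t$ have children $t_1,t_2$. A \emph{split} at $t$ is a pair of unsatisfiable
local CNFs $G_i=\varphi_{\theta_i}(S_i)$, $i=1,2$, where $\theta_i$ is a type at $t_i$, both $S_i$ are
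non-empty, and $|S_1|+|S_2|\leq s+1$. We let $cost(t)$ be the maximum of $\min(Res(G_1),Res(G_2))$ over the
splits at $t$. If $t$ is a leaf or has no split, then $cost(t)=1$.
\end{definition}

\begin{lemma}\label{recurrence}
Let $\varphi$ be unsatisfiable, with $|\LONG|\leq s$, and put $A_s=2^{w+1}4^s$. Then
$Res(\varphi)\leq A_s\sum_t cost(t)$.
\end{lemma}

{\bf Proof.}
Working from the leaves to the root, we derive the clause
\[
out(\theta,S)=\bigcup_{C\in Cl(\theta)\cup S}(C\setminus C[Y_\theta])
\]
for every unsatisfiable $\varphi_\theta(S)$. At the root this clause is empty.

Fix $\theta$ at $t$ and $S$. It is enough to derive $out(\theta,S)\cup\neg\beta$ for every assignment
$\beta$ to $X_t$, since the variables of $X_t$ can then be resolved away in fewer than $2^{|X_t|}$ steps.
If $\beta$ falsifies some $C[Y_t]\in\varphi_\theta(S)$, the required clause is a weakening of $C$.
This is always the case at a leaf.

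Otherwise let $\theta_1,\theta_2$ be the successors of $\theta$ under $\beta$, and let $S'$ consist of the
clauses of $S$ not satisfied by $\beta$. We have the following property.
\begin{equation}\label{cover}
\text{If } S'=S_1\cup S_2,\text{ then }\varphi_{\theta_1}(S_1)\text{ or }\varphi_{\theta_2}(S_2)
\text{ is unsatisfiable.}
\end{equation}
Indeed, satisfying assignments for both, together with $\beta$, would satisfy $\varphi_\theta(S)$.

For disjoint $U_1,U_2\subseteq S'$ define
\[
E(U_1,U_2)=out(\theta,S)\cup\neg\beta\cup\bigcup_{C\in U_1}C[Y_{t_2}]\cup\bigcup_{C\in U_2}C[Y_{t_1}].
\]
Informally, falsifying this clause confines each clause of $U_i$ to side $i$. By Lemma \ref{step},
\begin{equation}\label{confined}
C\setminus C[Y_{t_i}]\subseteq E(U_1,U_2)\quad\text{for every } C\in Cl(\theta_i)\cup U_i .
\end{equation}
We derive all the clauses $E(U_1,U_2)$ in order of decreasing $|U_1\cup U_2|$. The last one,
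$E(\emptyset,\emptyset)$, is the clause we need.

If $\varphi_{\theta_i}(U_i)$ is unsatisfiable for some $i$, then $out(\theta_i,U_i)$ has already been derived,
and $E(U_1,U_2)$ is a weakening of it by (\ref{confined}).

Assume now that both CNFs $\varphi_{\theta_i}(U_i)$ are satisfiable. Write
$S'\setminus(U_1\cup U_2)=\{C_1,\dots,C_q\}$. By (\ref{cover}), there is a least $j$ for which
\[
G_1=\varphi_{\theta_1}(U_1\cup\{C_1,\dots,C_j\})
\]
is unsatisfiable, and $j\geq 1$. By the minimality of $j$ and (\ref{cover}),
\[
G_2=\varphi_{\theta_2}(U_2\cup\{C_j,\dots,C_q\})
\]
is unsatisfiable as well. So $G_1,G_2$ form a split, and some $G_i$ has a refutation of size at most $cost(t)$.
Add $E(U_1,U_2)$ to every line of this refutation. All inferences remain valid, and the last line becomes
$E(U_1,U_2)$. An initial line becomes $C[Y_{t_i}]\cup E(U_1,U_2)$ for some clause $C$.
If $C\in Cl(\theta_i)\cup U_i$, this is a weakening of $C$ by (\ref{confined}).
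Otherwise $C$ is one of $C_1,\dots,C_q$, and the line is the clause $E$ of the pair obtained by adding $C$ to
$U_{3-i}$, which was derived earlier.

For each $t$ there are at most $2^w$ pairs $(\theta,\beta)$ and at most $4^s$ triples $(S,U_1,U_2)$.
So $t$ contributes at most $2^w(4^s cost(t)+2^s)\leq A_s\,cost(t)$ lines.
$\blacksquare$

Fix $w$ and $\varepsilon$, and let $\gamma$ be as in Proposition \ref{sums}. We say that $M\geq1$ is
\emph{valid for $s$} if $Res(\varphi)\leq MN^{1+\varepsilon}$ for every $N$ and every unsatisfiable $\varphi$
that has at most $s$ long clauses and a normal decomposition with $N$ nodes.

\begin{lemma}\label{base}
Let $b=\lceil(2A_1\gamma)^{1/\varepsilon}\rceil$. Then $M_1=2A_1b$ is valid for $1$.
\end{lemma}

{\bf Proof.}
We use induction on $N$. If there is no long clause, Lemma \ref{recurrence} gives the bound $A_1N$.
Otherwise let $C$ be the long clause.

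Call a node $t$ \emph{big} if $N_t>N/b$. As $b\geq2$, the root is big. The big nodes form a subtree with
fewer than $b$ leaves, so they can be partitioned into fewer than $b$ directed paths. Extend these paths to a
partition of $V(T)$ into \emph{groups}, by putting every other node in the group of its lowest big ancestor.
Partition $C$ into subclauses $C^1,\dots,C^r$, with $r<b$, according to the groups of the tops of its variables.
Let $\varphi^j$ be the unsatisfiable CNF obtained by replacing $C$ with $C^j$.

Adding $C^{j+1}\cup\dots\cup C^r$ to every line of a refutation of $\varphi^j$ derives this clause from
$C^j\cup\dots\cup C^r$ and the short clauses. Hence $Res(\varphi)\leq\sum_j Res(\varphi^j)$.

Apply Lemma \ref{recurrence} to each $\varphi^j$, and consider a node $t$ with children $t_1,t_2$.
If $C^j$ has no variable in $Y_{t_i}$ for some $i$, then in every split $G_i$ contains an empty clause, and
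$cost(t)=1$. Otherwise the group of $C^j$ meets both $T_{t_1}$ and $T_{t_2}$. This cannot happen when both
children are big. So $a_t\leq N/b$, and the whole subtree of the light child lies in this group.
In particular, for a given $t$ this case arises for at most one $j$, and then
$cost(t)\leq M_1a_t^{1+\varepsilon}$ by induction. By Proposition \ref{sums},
\[
Res(\varphi)\leq A_1bN+A_1M_1\gamma b^{-\varepsilon}N^{1+\varepsilon}\leq M_1N^{1+\varepsilon}.
\]
$\blacksquare$

\begin{lemma}\label{halve}
Let $s\geq2$ and let $M'$ be valid for $\lceil s/2\rceil$. Then
$M=(A_s(\gamma+1))^{1+1/\varepsilon}M'$ is valid for $s$.
\end{lemma}

{\bf Proof.}
We use induction on $N$. Consider a split at $t$. Its member at the light child has a refutation of size at
most $Ma_t^{1+\varepsilon}$ by induction. One of its members has at most
$\lfloor(s+1)/2\rfloor=\lceil s/2\rceil$ long clauses, and hence a refutation of size at most
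$M'N_t^{1+\varepsilon}$. The smaller of two numbers is at most any weighted geometric mean of them.
Therefore every non-leaf node satisfies
\[
cost(t)\leq (Ma_t^{1+\varepsilon})^{\frac1{1+\varepsilon}}(M'N_t^{1+\varepsilon})^{\frac{\varepsilon}{1+\varepsilon}}
=L\,a_tN_t^\varepsilon,
\]
where $L=M^{1/(1+\varepsilon)}(M')^{\varepsilon/(1+\varepsilon)}\geq1$. By the choice of $M$, we have
$A_s(\gamma+1)L=M$. Lemma \ref{recurrence} and Proposition \ref{sums} now give
\[
Res(\varphi)\leq A_s(N+\gamma LN^{1+\varepsilon})\leq MN^{1+\varepsilon}.
\]
$\blacksquare$

{\bf Proof of Theorem \ref{main}.}
The sequence $p,\lceil p/2\rceil,\lceil p/4\rceil,\dots,1$ has $\lceil\log p\rceil+1$ terms, and their sum is $O(p)$.
Apply Lemma \ref{base} to its last term and Lemma \ref{halve} to the others. A term $s$ contributes a factor
$2^{O(w+s)}$, where the hidden constant depends only on $\varepsilon$. So some
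$M=2^{O(p+w\log(p+1))}$ is valid for $p$. It remains to apply Proposition \ref{normal}.
$\blacksquare$

\medskip
Urquhart \cite{U} constructed unsatisfiable CNFs with $O(r)$ variables and clauses whose refutations have size
$2^{\Omega(r)}$. Such a CNF is a $(k,p)$-CNF if it has at most $p$ clauses, and also if it fits in a single bag
of size $k+1$. This gives the lower bound $2^{\Omega(k+p)}$ quoted in the introduction.

\section{A lower bound for regular resolution}

\begin{theorem}\label{lower}
For every $k\geq1$ and every $p$ larger than an absolute constant, there is an unsatisfiable $(k,p)$-CNF with
$n\leq2^{O(k+p/\log p)}$ whose regular refutations have size $2^{\Omega(kp/\log p)}$.

Moreover, suppose that all unsatisfiable $(k,p)$-CNFs have regular refutations of size $f(k,p)\cdot n^d$ for a
constant $d$. Then $f(k,p)\geq2^{\Omega(kp/\log p)}$ whenever $p$ is sufficiently large in terms of $d$.
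\end{theorem}

\subsection{Proof of Theorem \ref{lower}: informal overview}
The short clauses describe symbols travelling down a forest. Most symbols are permissions to satisfy one long
clause. The others are \emph{tokens}, which can be exchanged for permissions and further tokens.
Unlimited exchanges would produce plenty of permissions. However, the long clauses force every exchange to be
registered at a root, and they prevent a token from being registered twice. As a result, there is one permission
too few.

Nothing determines in advance which tokens have many descendants. Whenever a refutation inspects the subtree of a
token, an adversary exchanges that token for two new ones and hides them in subtrees that have not been inspected.
A regular refutation must remember $\Omega(k)$ bits for a constant fraction of these exchanges, since otherwise the
adversary could obtain the missing permission. Registering an exchange takes $O(\log p)$ long clauses, so the adversary
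can make $\Omega(p/\log p)$ exchanges.

\subsection{Proof of Theorem \ref{lower}: formal description}
Let $m\geq2$ and $R=4m$. The elements of $[R]$ are \emph{indices}, and those of $[8R]\setminus[R]$ are \emph{dummies}.
Choose $\ell=O(\log m)$ and a map $rec$ from $\{0,1\}^\ell$ onto the $4$-element subsets of $[8R]$ such that
$rec(z)=rec(\bar z)$, where $\bar z$ is the bitwise complement of $z$.

\begin{definition}[{\bf Symbols and rewriting}]
There are $2\ell R+10R+1$ \emph{names}, of three kinds:
\begin{itemize}
\item the \emph{claims} $L_e$, for $e\in[8R]$;
\item for each index $i$, the names $D_{i,h,b}$ with $h\in[\ell]$ and $b\in\{0,1\}$, which form \emph{block} $i$;
\item $2R+1$ \emph{spares}.
\end{itemize}
Put $D_i(z)=\{D_{i,h,z_h}:h\in[\ell]\}$. A \emph{symbol} is a name or one of the \emph{tokens} $\tau_1,\dots,\tau_R$.
A multiset of symbols may be \emph{rewritten} by any number of applications of the following rules.
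\begin{enumerate}
\item[(R1)] For any word $z\in\{0,1\}^\ell$, replace $\tau_i$ by the names in $D_i(z)$, one spare, and the tokens
$\tau_e$ with $e\in rec(z)$ and $i<e\leq R$.
\item[(R2)] Replace a name by any spare.
\end{enumerate}
A \emph{supply} for $i$ is given by a word $z$ and a $4$-element set $J\subseteq[8R]$. It consists of $D_i(\bar z)$,
one spare, the claims $L_e$ with $e\in rec(z)\cup J$, and the tokens $\tau_e$ with $e\in J\cap[R]$.
\end{definition}

Take a forest of $R$ complete ternary trees of height $m$, with roots numbered by the indices. A \emph{state} of a node
consists of four pairwise disjoint sets of symbols: one that the node \emph{keeps}, and one that it \emph{sends} to each
child. What a leaf sends is lost. The union of the four sets must meet at most two blocks and contain at most $16$ symbols
outside the blocks. Hence there are at most $2^\sigma$ states, for some $\sigma=O(\log m)$.

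Let $\kappa\geq8\sigma$. Choose a $\sigma\times\kappa$ matrix $H$ over $\mathbb{F}_2$ in which every non-trivial
combination of rows has more than $\kappa/4$ ones. It exists because, by Hoeffding's inequality, a random matrix fails
with probability at most $2^\sigma e^{-\kappa/8}<1$. Give each node $v$ a vector $y_v$ of $\kappa$ \emph{state variables}.
The state of $v$ is the image of $Hy_v$ under a fixed map from $\mathbb{F}_2^\sigma$ onto the states.
Deleting at most $\kappa/4$ columns leaves $H$ with rank $\sigma$. So every value of $Hy_v$ remains possible after at most
$\kappa/4$ variables of $y_v$ have been assigned.

\begin{definition}[{\bf The CNF $\Phi_{m,\kappa}$}]
Besides the state variables, there is a variable $x_{v,C,g}$ for each node $v$, name $C$, and $g\in[2^\kappa]$.
For each name $C$ there is a long clause $\bigvee_{v,g}x_{v,C,g}$. The short clauses express the following constraints.
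\begin{enumerate}
\item For each root $i$: its state uses only symbols from a single multiset obtained by rewriting a supply for $i$.
\item For each other node $v$, with parent $u$: the state of $v$ uses only symbols from a single multiset obtained by
rewriting the set that $u$ sends to $v$.
\item For each $v,C,g$: if $x_{v,C,g}$ is true, then $v$ keeps $C$.
\end{enumerate}
These constraints are over $y_i$, over $y_u,y_v$, and over $y_v,x_{v,C,g}$, respectively. Each is written with one clause
per violating assignment, and this clause contains \emph{all} the variables of the constraint.
\end{definition}

The short clauses have primal treewidth at most $2\kappa-1$, as witnessed by one bag per constraint. So their one-sided
treewidth is at most $2\kappa$. There are $O(m\log m)$ long clauses, and $n\leq2^{O(m+\kappa)}$.

\begin{lemma}\label{unsat}
$\Phi_{m,\kappa}$ is unsatisfiable.
\end{lemma}

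{\bf Proof.}
Suppose that it is satisfied, and fix supplies and rewritings witnessing the constraints. Let $(z^i,J_i)$ give the supply
of root $i$. Every name is kept by some node, and no occurrence of a symbol is duplicated on its way down.
Claims come only from supplies, and all $8R$ of them are needed. Hence the $2R$ sets $rec(z^i)$ and $J_i$ partition $[8R]$.

We show by induction on $i$ that $\tau_i$ is produced exactly once and is rewritten with the word $z^i$.
By induction, $\tau_i$ can be produced only by a root $j$ with $i\in J_j$, or by the unique rewriting of a token $\tau_j$
with $j<i$ and $i\in rec(z^j)$. As $i$ lies in only one set of the partition, $\tau_i$ is produced at most once.
The names of $D_i(z^i)$ belong to no supply, so they come from rewriting $\tau_i$. The word used must then be $z^i$.

Thus the supplies and rule (R1) produce $R(\ell+9)+R(\ell+1)=2\ell R+10R$ occurrences of names.
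Rule (R2) does not change this number, which is less than the number of names. This is a contradiction.
$\blacksquare$

\begin{lemma}\label{size}
Every regular refutation of $\Phi_{m,\kappa}$ has size at least $2^{m\kappa/32-1}$.
\end{lemma}

Lemma \ref{size} is proved in the appendix.

\medskip
{\bf Proof of Theorem \ref{lower}.}
Choose $m=\Theta(p/\log p)$ so that there are at most $p$ names, and let $\kappa=\lfloor k/2\rfloor$.
If $\kappa\geq8\sigma$, take $\Phi_{m,\kappa}$ and apply Lemmas \ref{unsat} and \ref{size}.
Otherwise $k=O(\log p)$. In that case take a CNF of \cite{U} with $\Theta(p)$ variables and clauses, all the clauses being long.
It requires size $2^{\Omega(p)}$, which is $2^{\Omega(kp/\log p)}$.

In both cases, the ratio of $\log n$ to the logarithm of the size lower bound tends to zero as $p$ grows, uniformly in $k$.
In the first case this is because both $m$ and $\kappa\geq8\sigma$ tend to infinity. The second statement follows.
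$\blacksquare$

\section{Conclusion}
On CNFs with almost bounded one-sided treewidth, unrestricted resolution matches the exponent $O(k+p)$ of dynamic
programming up to a factor of $O(\log(\min(k,p)+1))$. For large $p$, regular resolution instead needs an exponent between
$\Omega(kp/\log p)$ and $O(kp)$.

Both logarithmic gaps remain open. We do not know whether unrestricted refutations of size $2^{O(k+p)}n^{O(1)}$ always
exist, or whether the regular lower bound can be raised to $2^{\Omega(kp)}$. We also leave open whether the
factor $n^2$ in Theorem \ref{regular} can be replaced by $n^{1+\varepsilon}$ with the same order of exponent.

\appendix
\section{Proof of Lemma \ref{size}}
Fix a regular refutation without weakening. We walk from the empty clause towards the initial clauses.
At each line, a randomized adversary is \emph{queried} for the value of the resolved variable, and we move to the premise
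falsified by the answers given so far. By regularity, no variable is queried twice.

\subsection{The adversary}
For each node $v$ and name $C$, the adversary chooses one of the $2^\kappa$ variables $x_{v,C,g}$ uniformly and independently.
We call it \emph{special} and denote it by $x_{v,C}$. The other $x$-variables are always answered by $0$.
A node is \emph{read} once more than $\kappa/4$ of its state variables have been queried.

Each index is \emph{fresh}, \emph{pending}, or \emph{done}; initially all are fresh. A pending index $i$ has a \emph{home},
which is a node to which exactly $\{\tau_i\}$ is sent. The \emph{zones} of an index $i$ that is not done are the tree of root $i$
and, if $i$ is pending, the subtree of its home. The nodes outside the zones are \emph{fixed}, meaning that the adversary has chosen
their states. A name is \emph{settled} if a fixed node keeps it.

\begin{definition}[{\bf Available names}]
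The following names are \emph{available} in a zone of $i$: the unsettled spares; the names in block $i$ and in the blocks of
fresh indices; and, if the zone is the tree of root $i$, the unsettled claims.
\end{definition}

The adversary maintains the following invariants, where $d$ is the number of done indices.
\begin{enumerate}
\item[(I1)] The zones are pairwise disjoint and contain no read node. If $v$ lies in a zone where $C$ is available,
then $x_{v,C}$ has not been queried.
\item[(I2)] The fixed states satisfy the constraints of the first two kinds at the fixed nodes. If $v$ is fixed and $x_{v,C}$
has been queried, then the answer was $1$ exactly when $v$ keeps $C$.
\item[(I3)] The settled names are the blocks of the done indices, $8d$ claims, and $2d$ spares. For an index $i$, the claim
$L_i$ is unsettled exactly when $i$ is fresh.
\item[(I4)] Every pending index is smaller than every fresh index.
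\end{enumerate}

An \emph{event} takes place just before answering a query of one of two kinds, for a node $v$ in a zone.
The first is a query to $x_{v,C}$ with $C$ available in that zone. The second is a query that makes $v$ read; in this case
let $C$ be any unsettled spare. Let $i$ be the index of the zone and $u$ its highest node. The adversary does the following.

\begin{enumerate}
\item If there is a fresh $j\neq i$ such that $C=L_j$ or $C$ lies in block $j$, call $j$ the \emph{guest}.
If there is none, ignore all references to $j$ below. Let $a,b$ be the two smallest fresh indices other than $i,j$.
Form a $4$-element set $J^*$ from $a,b,j$, from $i$ if it is fresh, and from $e$ if $C=L_e$ for a dummy $e$,
padding it with dummies.

\item Choose $z^i$ and $J_i$ so that $J_i=J^*$ if $u$ is root $i$, and $rec(z^i)=J^*$ if $u$ is the home of $i$.
The other of the sets $J_i,rec(z^i)$ consists of dummies. Choose $z^j,J_j$ so that both $J_j$ and $rec(z^j)$ consist of dummies.
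All the dummies used in these sets are distinct and have unsettled claims.

\item Give roots $i$ and $j$ the corresponding supplies. Rewrite $\tau_i$ with $z^i$, at its home if $i$ is pending and at $u$
if $i$ is fresh. Rewrite $\tau_j$ with $z^j$ at $u$. Use distinct unsettled spares throughout.
By choosing the spares suitably, and complementing $z^i$ or $z^j$ if necessary, ensure that $C$ is produced at $u$.

\item Send $C$ from $u$ down to $v$, which keeps it. Send $\tau_a$ and $\tau_b$ to two different children of $u$ whose
subtrees do not contain $v$; these become the homes of $a$ and $b$. Every other name is kept where it is produced.

\item Declare $i,j$ done and $a,b$ pending. Fix the nodes of the former zones of $i$ and $j$, outside the two new zones,
with the states just described. A node that handles no symbol gets four empty sets.
\end{enumerate}

Queries are answered as follows, after any event they cause. A special variable $x_{v,C}$ gets $1$ exactly when $v$ is fixed and
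keeps $C$. The first $\lfloor\kappa/4\rfloor$ queried state variables of a node are answered by fair coins.
At the next one the node is fixed, and the adversary selects a value of $Hy_v$ representing its state. From then on it tosses
a fair coin if both answers are consistent with this value, and otherwise gives the forced answer. Each forced answer lowers the
rank of the linear system on the unassigned variables of $y_v$, so each node has at most $\sigma$ forced answers.

We stop the walk immediately after the step in which the $m$-th event occurs.

\begin{claim}
The first $m$ events can be carried out, and the invariants are preserved.
\end{claim}

{\bf Proof.}
An event uses at most four fresh indices and makes at most two indices done. So in $m$ events we use at most $4m=R$ fresh
indices, $16m$ of the $7R$ dummies, and $4m$ of the $2R+1$ spares. At the $r$-th event, $u$ has depth at most $r-1$, and so it
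has children. If $u$ is a home, then $a,b,j>i$ by (I4), so rule (R1) does produce their tokens.
Every new state meets only blocks $i$ and $j$, and has at most eight claims, three spares, and two tokens.

Every name produced in a former zone was available there. By (I1), its special variables in that zone had not been queried,
which gives (I2). The names available in a surviving zone can only become fewer. The names available in a new zone were all
available in the zone that contained it, because $a$ and $b$ were fresh. Also, $v$ is outside the new zones, and any query that
would violate (I1) causes an event. This gives (I1). Invariant (I3) follows from steps 2 and 3, and (I4) from the choice of $a,b$.
$\square$

\subsection{What the last clause must contain}

\begin{claim}\label{complete}
At any point of the walk, and for any unsettled spare $Z$, the answers extend to an assignment that satisfies every clause
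except the long clause of $Z$. In this assignment the fixed nodes have their chosen states.
\end{claim}

{\bf Proof.}
For each index $i$ that is not done, choose $z^i$ and $J_i$ so that $rec(z^i)$ and $J_i$ consist of dummies, except that $J_i$
contains $i$ when $i$ is fresh. By (I3), we can do this so that every unsettled claim is supplied exactly once.
Rewrite $\tau_i$ with $z^i$, at its home if $i$ is pending and at root $i$ otherwise. Use each of the $2(R-d)$ unsettled spares
other than $Z$ once. Keep every name where it is produced, and give the other nodes in the zones four empty sets.
Now every name except $Z$ is kept.

Set $x_{v,C}=1$ exactly when $v$ keeps $C$, and set the other $x$-variables to $0$. The names kept in a zone are available
there, so this agrees with the answers by (I1) and (I2). A node that is not read can still be given any state, and a read node can
be given its fixed state.
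$\square$

There are always at least two unsettled spares. So, by Claim \ref{complete}, the answers never falsify an initial clause, and the
walk does reach the $m$-th event. Let $C^*$ be the line at which it stops, and let $\Psi$ be the set of initial clauses used to
derive $C^*$. Then $\Psi$ implies $C^*$, while the answers falsify $C^*$.

Call a variable \emph{forgotten} if it was queried but does not occur in $C^*$. A forgotten variable does not occur in $\Psi$.
Otherwise it would be resolved on a path from $\Psi$ to $C^*$ and again on the walk, contradicting regularity.

Call an event \emph{live} if one of its indices $a,b$ is still pending at the end of the walk. Each event increases the number of
pending indices by at least one. So at least $m$ indices are pending at the end, and at least $m/2$ events are live.
The \emph{path} of an event is the path from $u$ to $v$. Its nodes become fixed during that event, so the paths of different
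events are disjoint.

\begin{claim}\label{memory}
For each live event, with its node $v$ and name $C$, either $C^*$ contains $\neg x_{v,C}$, or the path of the event has a read node
none of whose state variables is forgotten.
\end{claim}

{\bf Proof.}
Suppose that neither holds. Every read node of the path has a forgotten state variable. Hence $\Psi$ contains no clause of any
constraint involving such a node.

Nor does $\Psi$ contain a clause of the constraint of the third kind for $x_{v,C}$. Indeed, if $x_{v,C}$ was queried, it was
answered by $1$, and so it is forgotten. If it was not queried, then the event was caused by reading $v$, and the previous
paragraph applies.

Take the assignment of Claim \ref{complete} for some unsettled spare $Z$. As the event is live, a child $u'$ of $u$ is the home
of a pending index. Change the states as follows. Remove $C$ from the states along the path. At $u$, turn $C$ into $Z$ by rule (R2)
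and send $Z$ to $u'$, which keeps it. The new states respect the size limits. Set $x_{u',Z}=1$, which is consistent with the answers
by (I1), and leave $x_{v,C}=1$. With these states, all the long clauses hold, and the only violated constraint is the one for $x_{v,C}$.

Realize the new states at $u'$ and at those nodes of the path that are not read. This can be done consistently with the answers.
At the read nodes of the path, leave the state variables unchanged. This may violate further constraints, but only ones involving
those nodes. We obtain an extension of the answers that satisfies $\Psi$ and falsifies $C^*$, a contradiction.
$\square$

\subsection{Counting the lines}
By Claim \ref{memory}, every walk ends in one of two ways.
\begin{enumerate}
\item[(a)] $C^*$ contains at least $m/4$ negated $x$-variables.
\item[(b)] At least $m/4$ read nodes have all their queried state variables in $C^*$.
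\end{enumerate}
Fix a line $E$ of the refutation. If the walk ends at $E$ in way (a), then every $x$-variable negated in $E$ was answered by $1$,
and so is special. This has probability at most $2^{-\kappa m/4}$.

In way (b), each of the nodes concerned has at least $\kappa/4-\sigma\geq\kappa/8$ variables that were answered by coins.
So, if the walk ends at $E$ in this way, at least $m\kappa/32$ coins are tossed for variables of $E$, and each of them falsifies the
corresponding literal of $E$. Every such toss does so with probability $1/2$, conditioned on the preceding history.
Hence this outcome has probability at most $2^{-m\kappa/32}$.

The walk therefore ends at any given line with probability at most $2\cdot2^{-m\kappa/32}$. Since it always ends at some line,
the refutation has at least $2^{m\kappa/32-1}$ lines.
$\blacksquare$

\end{document}
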